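\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\rank}{rank}

\title{On the Width--Transmission Trade-off of\\ Universal Equivariant Set Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a DeepSets network the elements of a set interact only through transmission layers, which broadcast an average. Segol and Lipman proved that one such layer suffices to approximate all continuous equivariant maps $[0,1]^{n\times k}\to\R^{n\times l}$, with ReLU activation and width $k+l+\binom{n+k}{k}$. Later work reduced the width to $O(nk)$ and showed that a single pooling step needs of order $nk$ features.

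We determine, up to absolute constants, how many transmission layers are needed at every width $\omega\ge k+l+1$. The answer is $\Theta(\lceil nk/\omega\rceil)$. In particular, ReLU networks of width $k+l+1$ with $8n+1$ transmission layers are equivariant universal. For leaky ReLU the result extends to width $k+l$, and when $n\ge l+2$ no smaller width is universal for either activation.

The main tool is a Kolmogorov-type superposition theorem for equivariant maps whose inner functions are homeomorphisms of the feature space. It lets a network transmit through the same channels that store its input.
\end{abstract}

\section{Introduction}

Consider a map $H$ that receives a set of $n$ vectors in $\R^k$ and returns a vector in $\R^l$ for each of them. Since a set has no preferred order, $H$ must be \emph{permutation equivariant}: reordering the inputs reorders the outputs accordingly. The DeepSets architecture \citep{zaheer} enforces this by using two kinds of operations. Pointwise operations, as in PointNet \citep{qi}, process every element separately with shared weights. \emph{Transmission} layers also give every element the average of the current feature vectors. The \emph{width} of the network is the largest number of features held by one element.

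\citet{segol} proved that such networks are not universal without transmission, that they are universal with one transmission layer, and that the minimal width of a universal ReLU network is at most $k+l+\binom{n+k}{k}$. The binomial term is the number of pooled features. \citet{wang} made this number polynomial in $n$ and $k$, and it can be taken to be $2nk+1$ \citep{dym,amir}. In the construction of Segol and Lipman, which uses the narrow networks of \citet{hanin}, this gives width $2nk+1+k+l$. For invariant networks with one pooling step, $n$ features are necessary when $k=1$ \citep{wagstaff}, and \citet{syed} recently proved the lower bound $k(n-1)$ for all $k$. The order of magnitude is thus known for one pooling step.

These lower bounds do not apply to networks that transmit repeatedly, where later messages depend on earlier ones. If the number of transmissions may grow with the accuracy, one can evaluate a wide network one neuron at a time, as in \citet{kidger}, in width $k+l+O(1)$. Universality with a fixed feature dimension and an unbounded number of interaction layers is also known for transformers \citep{yun,furuya}. \citet{loukas} bounds the product of depth and width of graph networks from below, assuming that features have boundedly many bits. These results leave open whether a narrow set network can be universal with a \emph{fixed} number of transmission layers, and how large that number must be.

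Let $T(\omega)$ be the least $T$ for which networks of width at most $\omega$ with at most $T$ transmission layers are equivariant universal, and let $T(\omega)=\infty$ if there is no such $T$. As in \citet{segol}, approximation is uniform on the unit cube and the number of pointwise layers is unrestricted. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $k,l\ge1$.
\begin{enumerate}[(i)]
\item For every continuous activation, $T(\omega)\ge k\lfloor n/2\rfloor/\omega$.
\item For leaky ReLU and every $\omega\ge k+l$,
\[
T(\omega)\le\min\left\{\frac{8nk}{\omega-l}+1,\quad \frac{32nk}{\omega}+4,\quad
\left\lceil\frac{2nk+1}{\omega-k-l}\right\rceil\right\},
\]
where the last term is omitted if $\omega=k+l$. For ReLU, the same right-hand side bounds $T(\omega+1)$.
\item If $n\ge l+2$ and the activation is continuous and nondecreasing, networks of width less than $k+l$ are not equivariant universal, even with arbitrarily many transmission layers.
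\end{enumerate}
\end{theorem}

Thus the term $\binom{n+k}{k}$ in the bound on the minimal width, and its successor $2nk+1$, can be replaced by $1$, at a cost in transmissions that is optimal up to a constant:

\begin{corollary}\label{cor:main}
Let $n\ge2$. ReLU networks of width $k+l+1$ with $8n+1$ transmission layers are equivariant universal. Moreover,
\[
\frac13\left\lceil\frac{nk}{\omega}\right\rceil\le T(\omega)\le52\left\lceil\frac{nk}{\omega}\right\rceil
\]
for all $\omega\ge k+l+1$ with ReLU, and for all $\omega\ge k+l$ with leaky ReLU. If $n\ge l+2$, the minimal universal width is exactly $k+l$ for leaky ReLU, and is $k+l$ or $k+l+1$ for ReLU.
\end{corollary}

For example, take clouds of $512$ points in $\R^3$ with one output per point. The width bound of \citet{segol} exceeds $2\cdot10^7$, and $2nk+1+k+l=3077$. By Theorem~\ref{thm:main}, ReLU networks of width $5$ are universal, and $154\le T(5)\le4097$. In the range $k+l\ll\omega\ll nk$ the bounds in (i) and (ii) differ by a factor $4+o(1)$.

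The difficulty in (ii) is that at width close to $k+l$ the input and the partial output occupy almost all channels, yet matching (i) requires every transmission to use a constant fraction of them on average. We therefore encode the input \emph{invertibly}, transmit the encoding, and then restore the input. The next theorem provides the encodings. In its statement $\R^k$ is identified with $\R^k\times\{0\}\subset\R^d$, the map $\pi:\R^d\to\R^p$ keeps the first $p$ coordinates, and $\cH_d$ is a group of homeomorphisms of $\R^d$, defined in Section~\ref{s:prelim}, whose elements can be approximated by narrow networks.

\begin{theorem}\label{thm:super}
Let $d\ge k$, $1\le p\le d$, and $Q=2\big\lfloor nk/\lceil p/2\rceil\big\rfloor+1$. There exist $\Phi_1,\dots,\Phi_Q\in\cH_d$ such that every continuous equivariant map $H:[0,1]^{n\times k}\to\R^{n\times l}$ can be written as
\begin{equation}\label{e:super}
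H(X)_i=\sum_{t=1}^Q g_t\Big(\pi\Phi_t(x_i)+\frac1n\sum_{j=1}^n\pi\Phi_t(x_j)\Big),\qquad i\in[n],
\end{equation}
with continuous $g_t:\R^p\to\R^l$.
\end{theorem}

For $p=1$ this is a symmetric form of the superposition theorem of \citet{kolmogorov}, with the usual $2nk+1$ terms. The relation between set networks and that theorem was already pointed out by \citet{zaheer}. The case we mainly need is $p=d$, where the inner maps are invertible and $Q\le4nk/d+1$. The proof follows the Baire category scheme of \citet{hedberg} and \citet{kahane}. We carry it out in a group of homeomorphisms, and we separate points on a higher-dimensional skeleton of a grid where the classical proof separates only vertices.

\section{Preliminaries}\label{s:prelim}

\paragraph{Equivariant maps.}
We write $[n]=\{1,\dots,n\}$ and $K=[0,1]^{n\times k}$. The rows of a matrix $X$ are $x_1,\dots,x_n$, and $\one$ is the all-ones vector. The group $S_n$ acts by permuting rows. A map $H$ is \emph{equivariant} if $H(\sigma\cdot X)=\sigma\cdot H(X)$ for all $\sigma\in S_n$, and \emph{invariant} if $H(\sigma\cdot X)=H(X)$. For maps on $K$, $\|\cdot\|$ denotes the supremum of the absolute values of all entries.

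Let $E$ be the separable Banach space of continuous functions $K\to\R$ that are unchanged by permutations of rows $2,\dots,n$. If $H$ is continuous and equivariant, then the entries of its first row belong to $E$, and $H(X)_i=H((1\,i)\cdot X)_1$. To a matrix $X$ we attach the measure
\[
\mu_X=\delta_{x_1}+\frac1n\sum_{j=1}^n\delta_{x_j}.
\]
Its only atom of mass greater than $1$ is $x_1$, so it determines $x_1$ and the multiset of the other rows. Hence $\mu_X=\mu_Y$ implies $f(X)=f(Y)$ for all $f\in E$.

\paragraph{A group of homeomorphisms.}
Spaces of continuous maps between Euclidean spaces carry the topology of uniform convergence on compact sets. They are completely metrizable, and composition is jointly continuous. Through $\Phi\mapsto(\Phi,\Phi^{-1})$, the homeomorphisms of $\R^d$ form a closed subset of $C(\R^d,\R^d)^2$, and hence a completely metrizable topological group.

Let $\cG_d$ be the subgroup generated by the invertible affine maps and the maps
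\begin{equation}\label{e:coord}
z\mapsto(h(z_1),z_2,\dots,z_d),\qquad h\text{ an increasing }C^\infty\text{ diffeomorphism of }\R.
\end{equation}
We define $\cH_d$ to be the closure of $\cG_d$ in the group of homeomorphisms. It is a completely metrizable group, so the Baire category theorem applies to its finite powers.

\paragraph{Two standard facts.}
By the Borsuk--Ulam theorem \citep{matousek}, a continuous odd map $S^{N-1}\to\R^M$ has a zero whenever $M<N$. By \citet{leshno}, if $\nu:\R\to\R$ is continuous and not a polynomial, the functions $z\mapsto\nu(w\cdot z+c)$ span a dense subspace of $C(\R^d,\R)$.

\section{Equivariant superpositions with invertible inner maps}\label{s:super}

This section proves Theorem~\ref{thm:super}. Put
\[
r=\lceil p/2\rceil-1,\qquad b=\lfloor nk/(r+1)\rfloor,
\]
so that $2r<p$ and $Q=2b+1$. For $\Phi\in\cH_d$ define the \emph{code} of $X$ by
\[
C_\Phi(X)=\int\pi\Phi\,d\mu_X=\pi\Phi(x_1)+\frac1n\sum_{j=1}^n\pi\Phi(x_j)\in\R^p.
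\]
It suffices to find $\Phi_1,\dots,\Phi_Q$ such that every $f\in E$ equals $\sum_tg_t\circ C_{\Phi_t}$ for some continuous real functions $g_t$. Applying this to the entries of the first row of $H$ gives \eqref{e:super} for $i=1$, and equivariance gives the other rows.

For an integer $N\ge1$, let $\Sigma_N\subset K$ be the set of matrices with at most $r$ entries outside $\frac1N\Z$. This is a finite union of closed cubes of dimension at most $r$. The first lemma shows that one code is enough on $\Sigma_N$. The second combines $Q$ codes to make progress on all of $K$.

\begin{lemma}\label{lem:skeleton}
Let $f\in E$ with $\|f\|\le1$, let $N\ge1$ and $\epsilon>0$. Every nonempty open set $O\subset\cH_d$ contains a map $\Phi$ for which some continuous $\gamma:\R^p\to[-1,1]$ satisfies $|f-\gamma\circ C_\Phi|\le\epsilon$ on $\Sigma_N$.
\end{lemma}

\begin{proof}
Consider the compact set
\[
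D=\{(Y,Y')\in\Sigma_N\times\Sigma_N:\ |f(Y)-f(Y')|\ge\epsilon\}.
\]
We first find $\Phi\in O$ with $C_\Phi(Y)\ne C_\Phi(Y')$ on $D$, by a Whitney-type dimension count. Choose $\Phi_0\in O\cap\cG_d$, which is a smooth diffeomorphism. If $D$ is empty we take $\Phi=\Phi_0$, so suppose it is not.

For $(Y,Y')\in D$ the measures $\mu_Y$ and $\mu_{Y'}$ differ, and so do their images under $\Phi_0$. The Fourier transforms of these images differ on a nonempty open set. Hence there is a function $\xi(z)=\cos(w\cdot z+\varphi)$, with all entries of $w$ nonzero, such that
\begin{equation}\label{e:witness}
\int\xi\circ\Phi_0\,d(\mu_Y-\mu_{Y'})\ne0.
\end{equation}
This is an open condition on $(Y,Y')$. By compactness there are finitely many such functions $\xi_1,\dots,\xi_M$ such that every pair in $D$ satisfies \eqref{e:witness} for at least one of them.

For $\theta\in\R^{M\times p}$, let $\Phi_\theta$ be $\Phi_0$ followed, in some fixed order, by the maps
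\begin{equation}\label{e:perturb}
z\mapsto z+\theta_{ja}\,\xi_j(z)\,e_a,\qquad j\in[M],\ a\in[p],
\end{equation}
where $e_a$ is the $a$-th standard basis vector. Write $\xi_j(z)=\cos u$ with $u=w\cdot z+\varphi$. Since $w_a\ne0$, the variable $u$ and the coordinates other than $z_a$ form an affine coordinate system. In these coordinates \eqref{e:perturb} replaces $u$ by $u+\theta_{ja}w_a\cos u$ and changes nothing else. It therefore belongs to $\cG_d$ when $|\theta_{ja}w_a|<1$. Both it and its inverse move points by at most $|\theta_{ja}|$. Thus $\Phi_\theta\in O$ for all small $\theta$.

The map $\Delta(\theta,Y,Y')=C_{\Phi_\theta}(Y)-C_{\Phi_\theta}(Y')$ is smooth on $\R^{M\times p}\times(\R^{n\times k})^2$, and
\[
\frac{\partial\Delta}{\partial\theta_{ja}}(0,Y,Y')=e_a\int\xi_j\circ\Phi_0\,d(\mu_Y-\mu_{Y'}).
\]
So the open set $W$ on which $\partial_\theta\Delta$ has rank $p$ contains $\{0\}\times D$, and hence contains $V\times D$ for some open ball $V$ about $0$. The set $D$ is covered by finitely many affine subspaces $A$ of dimension at most $2r$. For each of them, the zero set of $\Delta$ in $W\cap(\R^{M\times p}\times A)$ is empty or a smooth manifold of dimension at most $Mp+2r-p<Mp$. Its projection to $\R^{M\times p}$ has measure zero. Choose a small $\theta\in V$ outside these projections and put $\Phi=\Phi_\theta$.

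By compactness there is $\rho>0$ with $|C_\Phi(Y)-C_\Phi(Y')|\ge\rho$ on $D$. Define
\[
\gamma(v)=\min\Big\{1,\ \min_{Y'\in\Sigma_N}\Big(f(Y')+\frac2\rho\,|v-C_\Phi(Y')|\Big)\Big\}.
\]
This function is Lipschitz, with values in $[-1,1]$. Let $Y\in\Sigma_N$ and $v=C_\Phi(Y)$. Taking $Y'=Y$ gives $\gamma(v)\le f(Y)$. In the inner minimum, a term with $(Y,Y')\in D$ is at least $1$, and every other term is at least $f(Y)-\epsilon$. Hence $\gamma(v)\ge f(Y)-\epsilon$.
\end{proof}

\begin{lemma}\label{lem:dense}
Let $f\in E$ with $\|f\|=1$. Let $U_f$ be the set of $(\Phi_1,\dots,\Phi_Q)\in\cH_d^Q$ for which there are continuous $\gamma_t:\R^p\to[-1,1]$ with
\[
\Big\|f-\frac1Q\sum_{t=1}^Q\gamma_t\circ C_{\Phi_t}\Big\|<1-\frac1{2Q}.
\]
Then $U_f$ is open and dense.
\end{lemma}

\begin{proof}
For fixed $\gamma_t$ the left-hand side is continuous in the maps $\Phi_t$, so $U_f$ is open.

Let $O_1,\dots,O_Q\subset\cH_d$ be nonempty open sets and put $\epsilon=1/(8Q)$. By continuity of composition there are nonempty open sets $O_t'\subset O_t$ and an integer $N$ with the following property: if $\Phi\in O_t'$, and $\Psi\in\cH_d$ changes no coordinate of any point by more than $1/N$, then $\Phi\circ\Psi\in O_t$. Increase $N$ so that also $|f(X)-f(Y)|\le\epsilon$ whenever all entries of $X-Y$ are at most $1/N$ in absolute value. Lemma~\ref{lem:skeleton} gives $\Phi_t\in O_t'$ and $\gamma_t$ with $|f-\gamma_t\circ C_{\Phi_t}|\le\epsilon$ on $\Sigma_N$.

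The open sets
\[
J_t=\bigcup_{j\in\Z}\Big(\frac jN+\frac{t-1}{NQ},\ \frac jN+\frac t{NQ}\Big),\qquad t\in[Q],
\]
are pairwise disjoint. Let $\psi_t:\R\to\R$ be a smooth nondecreasing function that rises from $j/N$ to $(j+1)/N$ on the $j$-th interval of $J_t$ and is constant between consecutive intervals. It fixes the points of $\frac1N\Z$, satisfies $|\psi_t-\id|\le1/N$, and maps $\R\setminus J_t$ into $\frac1N\Z$. We apply it entrywise to matrices.

Fix $X\in K$, and call $t$ \emph{bad} if at least $r+1$ entries of $X$ lie in $J_t$. Since $X$ has $nk$ entries and the $J_t$ are disjoint, at most $b$ indices are bad. If $t$ is not bad, then $\psi_t(X)\in\Sigma_N$, and so
\[
\big|f(X)-\gamma_t(C_{\Phi_t}(\psi_t(X)))\big|\le2\epsilon.
\]
If $t$ is bad, this difference is at most $2$. Averaging over $t$ gives, for every $X\in K$,
\begin{equation}\label{e:majority}
\Big|f(X)-\frac1Q\sum_{t=1}^Q\gamma_t(C_{\Phi_t}(\psi_t(X)))\Big|\le\frac{2b}Q+2\epsilon=1-\frac3{4Q}.
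\end{equation}

It remains to make the functions $\psi_t$ invertible. For $0<\eta<1$, the function $\psi_{t,\eta}=(1-\eta)\psi_t+\eta\,\id$ is an increasing smooth diffeomorphism within $1/N$ of the identity. Applying it to all $d$ coordinates defines $\Psi_{t,\eta}\in\cG_d$, and $\Phi_t\circ\Psi_{t,\eta}\in O_t$. Since $\psi_{t,\eta}(0)=0$,
\[
C_{\Phi_t\circ\Psi_{t,\eta}}(X)=C_{\Phi_t}(\psi_{t,\eta}(X)),
\]
and this converges to $C_{\Phi_t}(\psi_t(X))$ uniformly on $K$ as $\eta\to0$. By \eqref{e:majority}, the tuple $(\Phi_t\circ\Psi_{t,\eta})_{t\in[Q]}$ lies in $U_f$ for small $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:super}]
Choose a countable dense subset of the unit sphere of $E$. By Lemma~\ref{lem:dense} and the Baire category theorem, one tuple $(\Phi_1,\dots,\Phi_Q)$ belongs to $U_{f'}$ for every $f'$ in this subset. Put $\lambda=1-1/(4Q)$. Given a nonzero $f\in E$, choose such an $f'$ within $1/(4Q)$ of $f/\|f\|$, and multiply its functions $\gamma_t$ by $\|f\|/Q$. We obtain continuous functions $g_{t,0}$ with
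\[
\sup|g_{t,0}|\le\|f\|/Q,\qquad\Big\|f-\sum_tg_{t,0}\circ C_{\Phi_t}\Big\|\le\lambda\|f\|.
\]
The remainder again belongs to $E$. Iterating gives functions $g_{t,j}$, $j\ge0$, with $\sup|g_{t,j}|\le\lambda^j\|f\|/Q$ and with remainders tending to zero. The series $g_t=\sum_jg_{t,j}$ converge uniformly on $\R^p$, and $f=\sum_tg_t\circ C_{\Phi_t}$.
\end{proof}

\section{Universality of narrow equivariant set networks}

We use the model of \citet{zaheer} and \citet{segol}. A \emph{network} is a map $F=L_m\circ\nu\circ\cdots\circ\nu\circ L_1$, where the activation $\nu$ acts entrywise and
\begin{equation}\label{e:layer}
L_s(Z)=ZA_s+\frac1n\one\one^TZB_s+\one c_s^T,\qquad A_s,B_s\in\R^{k_s\times k_{s+1}},\quad c_s\in\R^{k_{s+1}},
\end{equation}
with $k_1=k$ and $k_{m+1}=l$. Its \emph{width} is $\max_sk_s$. We call $L_s$ a \emph{transmission layer} if $B_s\ne0$. Networks with no transmission layer and with one transmission layer are called PointNet and PointNetST, respectively, in \citet{segol}. Leaky ReLU is $\nu_\alpha(x)=\max(x,\alpha x)$, where $\alpha\in(0,1)$ is arbitrary but fixed, and ReLU is $\nu_0$.

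\begin{definition}
A class of networks is \emph{equivariant universal} if for every continuous equivariant $H:K\to\R^{n\times l}$ and every $\epsilon>0$ it contains a network $F$ with $\|F-H\|<\epsilon$.
\end{definition}

We prove the three parts of Theorem~\ref{thm:main} in order.

\paragraph{Proof of (i).}
A network of width at most $\omega$ with $T$ transmission layers has $\sum_s\rank B_s\le\omega T$. So (i) follows from the next lemma, which places no restriction on the pointwise layers. Like \citet{wagstaff} and \citet{syed}, we use the Borsuk--Ulam theorem to force a collision between two disjoint compact sets. To handle several rounds we combine it with the fooling-set argument for the equality function in communication complexity \citep{kushilevitz}.

\begin{lemma}\label{lem:rank}
There is a continuous invariant $h:K\to[0,1]$ such that every network $F$ with continuous activation and $\sum_s\rank B_s<k\lfloor n/2\rfloor$ satisfies $\sup_{X\in K}|F(X)_{11}-h(X)|\ge\frac12$.
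\end{lemma}

\begin{proof}
Let $q=\lfloor n/2\rfloor$. Choose disjoint closed balls in $[0,1]^k$ with centers $a_0,\dots,a_q$ and common radius $\rho>0$. For $u,v\in S^{qk-1}\subset(\R^k)^q$, let $X(u,v)\in K$ have rows
\[
a_1+\rho u_1,\ \dots,\ a_q+\rho u_q,\quad a_1+\rho v_1,\ \dots,\ a_q+\rho v_q,
\]
followed by $a_0$ if $n$ is odd. Let $K_0$ consist of all row permutations of the matrices $X(u,u)$, and $K_1$ of all row permutations of the matrices $X(u,-u)$. These compact sets are disjoint, because a matrix in $K_0$ has exactly $\lceil n/2\rceil$ distinct rows and a matrix in $K_1$ has more. With Euclidean distances, the function
\[
h(X)=\frac{\operatorname{dist}(X,K_0)}{\operatorname{dist}(X,K_0)+\operatorname{dist}(X,K_1)}
\]
is continuous and invariant, and equals $0$ on $K_0$ and $1$ on $K_1$.

Given $F$, let $Z_s(X)$ be the input of $L_s$, and let $\beta_s(X)=\frac1n\one^TZ_s(X)B_s$ be the message sent by this layer. It lies in the row space of $B_s$. Thus $\beta=(\beta_1,\dots,\beta_m)$ is a continuous map into a vector space of dimension less than $qk$. By the Borsuk--Ulam theorem there is $u$ with
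\[
\beta(X(u,u))=\beta(X(-u,-u))=:\beta^*.
\]

We claim that also $\beta(X(u,-u))=\beta^*$. By \eqref{e:layer}, row $i$ of $Z_s(X)$ is a function of $x_i$ and $\beta_1(X),\dots,\beta_{s-1}(X)$, and this function does not depend on $i$. So there are maps $\phi_s$ with
\[
\beta_s(X)=\frac1n\sum_{i=1}^n\phi_s\big(x_i;\beta_1(X),\dots,\beta_{s-1}(X)\big).
\]
Suppose that the three matrices have the same first $s-1$ messages. Their $s$-th messages are then averages of one and the same function over their rows. The empirical distribution of the rows of $X(u,-u)$ is the mean of those of $X(u,u)$ and $X(-u,-u)$. Hence $\beta_s(X(u,-u))=\beta_s^*$, and the claim follows by induction.

Finally, $F(X)_1$ is determined by $x_1$ and $\beta(X)$. It therefore takes the same value at $X(u,u)\in K_0$ and $X(u,-u)\in K_1$, and the error is at least $\frac12$ at one of them.
\end{proof}

The map all of whose entries equal $h$ is equivariant, so (i) is proved.

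\paragraph{Proof of (ii).}
We first identify the pointwise operations available at width $\omega$. Let $\Lambda(z)=(\nu_\alpha(z_1),z_2,\dots,z_\omega)$. Let $\cM_\omega$ be the closure in $C(\R^\omega,\R^\omega)$ of the set of finite compositions of affine maps and $\Lambda$. It is closed under composition. The next lemma is essentially contained in the work of \citet{hwang} on narrow multilayer perceptrons. We include a proof for a fixed slope $\alpha$.

\begin{lemma}\label{lem:pointwise}
Let $1\le d<\omega$, and write points of $\R^\omega$ as $(z,y)\in\R^d\times\R^{\omega-d}$. Then $\cM_\omega$ contains
\begin{enumerate}[(a)]
\item the map $(z,y)\mapsto(\Phi(z),y)$, for every $\Phi\in\cH_d$;
\item the map $(z,y)\mapsto(z,y+g(z))$, for every continuous $g:\R^d\to\R^{\omega-d}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\nu_\alpha^{-1}(x)=-\alpha^{-1}\nu_\alpha(-x)$, we can apply any iterate $\nu_\alpha^j$, $j\in\Z$, to the first coordinate. Let $h$ be continuous and piecewise linear, with finitely many pieces and with slopes in $\{\alpha^j:j\in\Z\}$. If the ratio of the left slope to the right slope at a breakpoint $c$ is $\alpha^j$, then $h(x)=h_1(c+\nu_\alpha^j(x-c))$, where $h_1$ is of the same kind and has one breakpoint fewer. By induction we can apply $h$ to the first coordinate.

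Such functions approximate every increasing homeomorphism of $\R$ on compact intervals. Indeed, interpolate on a fine partition, and replace each chord by at most two segments with admissible slopes and the same endpoints. So (a) holds for the maps \eqref{e:coord}, hence for $\cG_d$ by composition, and for $\cH_d$ by taking limits.

(b) The maps $g$ for which (b) holds form a closed set that is stable under addition and contains the constants. By the density theorem of \citet{leshno}, it suffices to treat $g(z)=\nu_\alpha(w\cdot z+c)\,v$ with $w\ne0$ and $v\in\R^{\omega-d}$. Choose affine coordinates on $\R^d$ in which $z_1=w\cdot z+c$. Apply $\nu_\alpha$ to $z_1$, add $z_1v$ to $y$, and apply $\nu_\alpha^{-1}$ to $z_1$.
\end{proof}

By a \emph{program with $T$ transmissions} we mean a map $K\to\R^{n\times l}$ of the following form. It pads the input with zeros to $\omega$ columns. It then performs finitely many steps, of which $T$ are maps $\R^{n\times\omega}\to\R^{n\times\omega}$ of the form \eqref{e:layer}, while each of the others applies an element of $\cM_\omega$ to every row. Finally, it applies a linear map $\R^\omega\to\R^l$ to every row.

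\begin{lemma}\label{lem:program}
A program with $T$ transmissions is a uniform limit of networks with at most $T$ transmission layers. These can be taken to be leaky ReLU networks of width at most $\omega$, or ReLU networks of width at most $\omega+1$.
\end{lemma}

\begin{proof}
By continuity of composition we may assume that every pointwise step is affine or equals $\Lambda$. All intermediate values are bounded for inputs in $K$. A step $\Lambda$ is therefore computed exactly by one leaky ReLU activation: add a large constant to coordinates $2,\dots,\omega$ before it, and subtract the constant after it. With ReLU, use one more channel and the identity $\nu_\alpha(x)=\nu_0(x)-\alpha\nu_0(-x)$. Now merge consecutive affine steps. A composition of maps of the form \eqref{e:layer} has the same form, and it has $B=0$ if all its factors do.
\end{proof}

Fix $\omega\ge k+l$ and a continuous equivariant target $H$. By Lemma~\ref{lem:program}, it suffices to approximate $H$ by programs with the stated numbers of transmissions.

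\emph{The basic block.}
Let $k\le d<\omega$ and let $G:K\to\R^{n\times(\omega-d)}$ be continuous and equivariant. Apply Theorem~\ref{thm:super} to $G$ with $p=d$, so that $\pi=\id$ and $Q\le4nk/d+1$. Write the state of row $i$ as $(z_i,y_i)\in\R^d\times\R^{\omega-d}$, and let $\bar z$ denote the current mean of the $z_i$. For $t=1,\dots,Q$, perform the following five steps, each simultaneously in all rows:
\begin{equation}\label{e:round}
z_i\leftarrow\Phi_t(z_i);\quad
z_i\leftarrow z_i+\bar z;\quad
y_i\leftarrow y_i+g_t(z_i);\quad
z_i\leftarrow z_i-\tfrac12\bar z;\quad
z_i\leftarrow\Phi_t^{-1}(z_i).
\end{equation}
The second and fourth steps are transmissions, and the others are allowed by Lemma~\ref{lem:pointwise}. The second step doubles $\bar z$, so the fourth step undoes it. Each round thus restores the $z_i$, following the compute--uncompute pattern of reversible computation \citep{bennett}. Altogether, $2Q$ transmissions implement
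\begin{equation}\label{e:block}
(Z,Y)\mapsto(Z,\,Y+\widetilde G(Z)),\qquad
\widetilde G(Z)_i=\sum_{t=1}^Qg_t\Big(\Phi_t(z_i)+\frac1n\sum_{j=1}^n\Phi_t(z_j)\Big).
\end{equation}
This holds for \emph{all} $Z\in\R^{n\times d}$. The map $\widetilde G$ is continuous, and $\widetilde G([X,0])=G(X)$ for $X\in K$.

\emph{The first bound.}
Take $d=\omega-l$ and $G=H$, and output $Y$. The last two steps of the last round can be dropped. This program equals $H$ and has $2Q-1\le8nk/(\omega-l)+1$ transmissions.

\emph{The second bound.}
When $l$ is close to $\omega$ we also transmit through channels that hold outputs. Borrowing occupied memory and restoring it is the idea behind catalytic computation \citep{buhrman}. Split the columns of the target as $H=[H',H'']$, with $\lfloor l/2\rfloor$ and $\lceil l/2\rceil$ columns, and take $d=\omega-\lceil l/2\rceil$. Then $d\ge k+\lfloor l/2\rfloor$. Also $d\ge\omega/2$, because $l\le\omega-1$.

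Run the block for $H'$, padded by a zero column if $l$ is odd. For $\eta>0$, a pointwise linear map then brings the state to
\[
Z=Z_\eta=[X,\ \eta H'(X),\ 0],\qquad Y=0.
\]
Run the block for $G=H''$. By \eqref{e:block} the state becomes $(Z_\eta,\widetilde G(Z_\eta))$, and a linear output map gives $[H'(X),\widetilde G(Z_\eta)]$. As $\eta\to0$, we have $\widetilde G(Z_\eta)\to H''(X)$ uniformly on $K$. These programs converge to $H$, and each has $4Q\le16nk/d+4\le32nk/\omega+4$ transmissions.

\emph{The third bound.}
Let $e=\omega-k-l\ge1$. Apply Theorem~\ref{thm:super} to $H$ with $d=k$ and $p=1$, so that $Q=2nk+1$. Write the state of row $i$ as $(x_i,v_i,y_i)\in\R^k\times\R^e\times\R^l$, and divide $[Q]$ into $\lceil Q/e\rceil$ groups of size at most $e$. For each group, write the scalars $\pi\Phi_t(x_i)$ into $v_i$, transmit $v_i\leftarrow v_i+\bar v$, add the corresponding terms of \eqref{e:super} to $y_i$, and reset $v_i$ to zero. The pointwise steps are linear or, up to the order of the coordinates, of the kind in Lemma~\ref{lem:pointwise}(b). This program equals $H$ and has $\lceil(2nk+1)/e\rceil$ transmissions. Part (ii) is proved.

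\paragraph{Proof of (iii).}
After a small perturbation, a network with nondecreasing activation keeps distinct rows distinct. This is the set analogue of a standard observation about narrow multilayer perceptrons; see, e.g., \citet{hwang}. The next lemma turns it into a lower bound, and implies (iii).

\begin{lemma}\label{lem:width}
Let $n\ge l+2$. There is a continuous equivariant $H:K\to\R^{n\times l}$ such that every network $F$ with continuous nondecreasing activation and $\|F-H\|<1$ has width at least $k+l$.
\end{lemma}

\begin{proof}
Choose disjoint closed balls in $[0,1]^k$ with centers $a_0,\dots,a_l$ and common radius $\rho>0$. For $j\in[l]$, let $\chi_j$ be a continuous function equal to $1$ on the ball about $a_j$ and to $0$ on the other balls. Define the equivariant map
\[
H(X)_{ij}=\rho^{-2}\sum_{i'=1}^n\chi_j(x_{i'})\,\langle x_{i'}-a_j,\ x_i-a_0\rangle.
\]
For $(v,w)\in S^{k-1}\times[-1,1]^l$, let $X(v,w)$ have rows
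\[
a_0+\rho v,\quad a_0-\rho v,\quad a_1+\rho w_1v,\ \dots,\ a_l+\rho w_lv,
\]
with any remaining rows equal to $a_0$. The first two rows of $H(X(v,w))$ are $w$ and $-w$. Moreover, $X(-v,-w)$ is $X(v,w)$ with its first two rows exchanged.

Let $F$ have width $\omega$ and satisfy $\|F-H\|<1$. Pad the input and the parameters with zeros so that all $A_s,B_s$ are $\omega\times\omega$, and $F$ is given by the first $l$ output columns. Replace $A_s$ by $A_s+\eta I$ and $\nu$ by $\nu+\eta\,\id$, and call the resulting equivariant map $G:K\to\R^{n\times\omega}$. For small $\eta>0$, the matrices $A_s+\eta I$ are invertible and the first $l$ columns of $G$ still have error less than $1$. Each layer multiplies the difference of two rows by $A_s+\eta I$, and the new activation is injective. Consequently
\[
\Delta(v,w)=G(X(v,w))_1-G(X(v,w))_2\in\R^\omega
\]
never vanishes. By equivariance, $\Delta(-v,-w)=-\Delta(v,w)$. For $j\in[l]$ we have $|\Delta(v,w)_j-2w_j|<2$, so $\Delta(v,w)_j$ is nonzero and has the sign of $w_j$ whenever $|w_j|=1$.

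Let $\mathbb B^k$ be the closed unit ball. The boundary of $\mathbb B^k\times[-1,1]^l$ is the union of $S^{k-1}\times[-1,1]^l$ and $\mathbb B^k\times\partial[-1,1]^l$. Extend $\Delta$ to the second piece by
\[
(\tau v,w)\mapsto\tau\,\Delta(v,w)+(1-\tau)(w,0),\qquad0\le\tau\le1,\quad v\in S^{k-1}.
\]
The extension is well defined, continuous and odd. It has no zero, as one sees from a coordinate $j$ with $|w_j|=1$. Radial projection identifies the boundary with $S^{k+l-1}$ and commutes with negation. The Borsuk--Ulam theorem gives $\omega\ge k+l$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The first statement is the first bound in (ii) with $\omega=k+l$. Since $\lfloor n/2\rfloor\ge n/3$, part (i) gives $3T(\omega)\ge nk/\omega$, and we may round the right-hand side up. For leaky ReLU the upper bound is immediate from (ii). For ReLU we have $\omega\ge3$, so
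\[
T(\omega)\le\frac{32nk}{\omega-1}+4\le\frac{48nk}{\omega}+4\le52\left\lceil\frac{nk}{\omega}\right\rceil.
\]
The statements on the minimal width combine (ii) and (iii).
\end{proof}

\section{Conclusions}

Once a set network has room for its input and output, with one additional channel in the case of ReLU, its universality is governed up to constants by the product of its width and its number of transmission layers. This product must be of order at least $nk$, and that order suffices however it is divided between the two factors. The wide network with one transmission layer is one end of this range. At the other end the width does not depend on the size of the set.

We have not determined the sharp constant in the trade-off, nor whether ReLU networks of width exactly $k+l$ are universal with a bounded number of transmission layers. Our results concern expressive power only. The number of pointwise layers and the size of the weights depend on the target and the accuracy, and the category argument gives no bound on them.

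\end{document}
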